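\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathbf{H}}

\title{\bf Secret sharing on the cube, one edge at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Csirmaz's theorem that, for $d\ge2$, perfect secret
sharing on the $d$-dimensional cube has information ratio $d/2$, both in the
worst case and on average. The lower bound is one inequality summed over the
edges. It applies to every subgraph of a cube, and so it also gives the lower
bound in his theorem that the $d$-dimensional lattice has ratio $d$ for
$d\ge2$. The matching schemes need secrets of at most two bits.
\end{abstract}

\section{Introduction}

A perfect secret sharing scheme on a graph gives a share to each vertex. The
two ends of any edge can compute the secret from their shares, while a set of
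vertices containing no edge learns nothing about it. The \emph{information
ratio} of the graph measures how large the shares must be in comparison with
the secret. The survey \cite{beimel} describes the background.

Stinson \cite{stinson} showed that the ratio is at most $(d+1)/2$ when all
degrees are at most $d$, and Blundo et al.\ \cite{blundo}, building on work of
van Dijk \cite{dijk}, proved that this bound is attained. For the
$d$-dimensional cube, Csirmaz first found the ratio up to a constant factor
\cite{graphs}, and then exactly \cite{cube}. The purpose of this note is to
give a simpler proof of the two theorems of the latter paper.

\begin{theorem}[Csirmaz]\label{thm:cube}
For $d\ge2$, the worst case and the average information ratio of the
$d$-dimensional cube are both $d/2$.
\end{theorem}

\begin{theorem}[Csirmaz]\label{thm:lattice}
For $d\ge2$, the worst case and the average information ratio of the
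$d$-dimensional lattice are both $d$.
\end{theorem}

Both lower bounds come from a single statement, which says that each edge
costs as much as one copy of the secret.

\begin{theorem}\label{thm:edges}
Let $G=(V,E)$ be a subgraph of a finite-dimensional cube. In every perfect
secret sharing scheme on $G$, the sum of the entropies of the shares is at
least $|E|$ times the entropy of the secret.
\end{theorem}

The lower bound in \cite{cube} is an induction on the dimension which keeps
track of the expression
\begin{equation}\label{eq:bracket}
  \sum_{b\in B}f(A\cup\{b\})-\sum_{a\in A}f(A\setminus\{a\}),
\end{equation}
where $A$ and $B$ are the two parity classes of a subcube and $f$ is the
normalized entropy. The base case and a final estimate of (\ref{eq:bracket})
are argued separately, and the lattice takes three more lemmas and two more
inductions. Gyarmati and Ligeti \cite{gyarmati} use the same induction for a
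cube with pendant edges. We are not aware of a different proof.

Our argument grew out of Csirmaz's. The idea of conditioning on one parity
class of a subcube is implicit in (\ref{eq:bracket}), and
Lemma~\ref{lemma:edge} is the counterpart of an inequality inside his
induction step. We make two changes. We attach a decreasing sequence of numbers
to each vertex, instead of an expression to each subcube. We also condition
these numbers on the secret, a standard device which here makes all edges
behave alike. The resulting inequality needs no auxiliary neighbor, no perfect
matching and no classes of equal size, and its sum telescopes to the theorem.
The induction hypothesis, the base case, the final estimate and the three
lattice lemmas are no longer needed.

For the upper bounds we follow \cite{cube} in applying Stinson's decomposition
method \cite{stinson} to squares. The scheme there uses all squares of the
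cube, together with vectors in general position over a large field. We use
only squares in cyclically consecutive directions, and then two secret bits
and their sum are enough.

Section~\ref{s:defs} fixes the notation. Theorems~\ref{thm:cube} and
\ref{thm:edges} are proved in Section~\ref{s:cube}, and
Theorem~\ref{thm:lattice} in Section~\ref{s:lattice}. These proofs assume only
the basic properties of entropy, for which see \cite{cover}.
Section~\ref{s:conclusion} contains two further remarks.

\section{Definitions}\label{s:defs}

Let $G=(V,E)$ be a finite graph. A set of vertices is \emph{independent} if it
contains no edge. Unions are written by juxtaposition, so that $aXY$ means
$\{a\}\cup X\cup Y$.

A \emph{perfect secret sharing scheme} on $G$ consists of jointly distributed
discrete random variables of finite entropy: the secret $\xi$, with
$\HH(\xi)>0$, and the shares $\xi_v$ for $v\in V$. The tuple
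$\xi_A=(\xi_v:v\in A)$ must be statistically independent of $\xi$ if $A$ is an
independent set, and must determine $\xi$ otherwise. Put
\[
  f(A)=\frac{\HH(\xi_A)}{\HH(\xi)},\qquad
  g(A)=\frac{\HH(\xi_A\mid\xi)}{\HH(\xi)}.
\]
The \emph{worst case} and the \emph{average information ratio} of $G$ are the
infima, over all schemes, of $\max_v f(v)$ and of $\sum_v f(v)/|V|$,
respectively. The second is never larger than the first.

Write $f(A\mid B)=f(AB)-f(B)$ and $g(A\mid B)=g(AB)-g(B)$. We use two facts.
\begin{itemize}
\item[(a)] $f(A\mid B)$ and $g(A\mid B)$ are non-negative, and do not increase
when $B$ is enlarged.
\item[(b)] $g(A)=f(A)$ if $A$ is independent, and $g(A)=f(A)-1$ otherwise.
\end{itemize}
Indeed, up to the factor $\HH(\xi)$, the quantities in (a) are the conditional
entropies $\HH(\xi_A\mid\xi_B)$ and $\HH(\xi_A\mid\xi_B,\xi)$, and $f(A)-g(A)$
is the mutual information of $\xi_A$ and $\xi$.

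\section{The case of the cube}\label{s:cube}

The cube $C^d$ has vertex set $\{0,1\}^d$. Two vertices which differ only in
coordinate $i$ are joined by an edge of \emph{direction} $i$. A vertex is
\emph{even} or \emph{odd} according to the sum of its coordinates.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cube}]
To \emph{share a bit $s$ on a square} (a four-cycle), take a fresh uniform bit
$r$, give $r$ to the two even vertices, and give $r\oplus s$ to the two odd
ones. Each edge of the square recovers $s$. An independent set sees at most
one of $r$ and $r\oplus s$. Thus, however many times this is done, an
independent set sees only independent uniform bits, whatever the shared bits
are.

Let the secret be a uniform pair of bits $(x,y)$, and put
\[
  (s_1,s_2,\dots,s_d)=(x\oplus y,\ x,\ y,\ x,\ y,\ \dots).
\]
Read indices modulo $d$. As $d\ge2$, any two consecutive terms, including
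$s_d$ and $s_1$, determine the secret. In round $i=1,\dots,d$, partition the
vertices into the squares with directions $i$ and $i+1$, and share $s_i$ on
each of them. An edge of direction $i$ recovers $s_{i-1}$ and $s_i$, so the
scheme is perfect. Each vertex receives $d$ bits for a secret of two bits.
\end{proof}

For the lower bound, fix a scheme on a subgraph $G=(V,E)$ of $C^d$. For
$0\le i\le d$, the \emph{$i$-cube of $v$} is the set of points which agree
with $v$ outside the first $i$ coordinates. For $v\in V$, let $Z_i(v)$ be the
set of even vertices of $G$, other than $v$, in the $i$-cube of $v$, and put
\[
  h_i(v)=g\bigl(v\mid Z_i(v)\bigr).
\]
This is the uncertainty left in the share of $v$ for someone who knows the
secret and the shares of $Z_i(v)$. The sets $Z_i(v)$ grow with $i$, starting
from the empty set, so (a) and (b) give
\begin{equation}\label{eq:chain}
  f(v)=h_0(v)\ge h_1(v)\ge\dots\ge h_d(v)\ge0.
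\end{equation}
Each edge makes its two ends lose at least one unit between them.

\begin{lemma}\label{lemma:edge}
If $ab$ is an edge of $G$ of direction $i$, then
\[
  h_i(a)+h_i(b)\le h_{i-1}(a)+h_{i-1}(b)-1.
\]
\end{lemma}

\begin{proof}
Let $a$ be the even end, and put $X=Z_{i-1}(a)$ and $Y=Z_{i-1}(b)$. The
$(i-1)$-cubes of $a$ and $b$ are the two halves of their common $i$-cube, and
$a$ is the only neighbor of $b$ in the first half. Therefore
\begin{equation}\label{eq:sets}
  Z_i(a)=XY,\qquad Z_i(b)=aXY,\qquad
  \text{$aX$ and $bX$ are independent.}
\end{equation}
Since $abX$ contains an edge, (b) and (a) give
\begin{equation}\label{eq:gain}
  g(a\mid bX)+1=f(a\mid bX)\le f(a\mid X)=g(a\mid X).
\end{equation}
Now expand $g(ab\mid XY)$ in the two possible orders, and apply (a) and
(\ref{eq:gain}):
\begin{align*}
  h_i(a)+h_i(b)&=g(a\mid XY)+g(b\mid aXY)\\
   &=g(a\mid bXY)+g(b\mid XY)\\
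   &\le g(a\mid bX)+g(b\mid Y)\\
   &\le h_{i-1}(a)-1+h_{i-1}(b).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edges} and of the lower bound in
Theorem~\ref{thm:cube}]
Sum the lemma over the edges. A vertex lies on at most one edge of each
direction, so by (\ref{eq:chain})
\[
  |E|\le\sum_{v\in V}\sum_{i=1}^d\bigl(h_{i-1}(v)-h_i(v)\bigr)
     \le\sum_{v\in V}f(v).
\]
This is Theorem~\ref{thm:edges}. For the whole cube $|E|/|V|=d/2$, so its
average ratio, and hence its worst case ratio, is at least $d/2$.
\end{proof}

\section{The case of the lattice}\label{s:lattice}

The lattice $L^d$ has vertex set $\mathbb Z^d$ and edges $\{v,v+e_i\}$, where
$e_1,\dots,e_d$ are the unit vectors. The \emph{box} $L^d_k$ is the subgraph
induced by $\{0,\dots,k-1\}^d$. Schemes on $L^d$ and its worst case ratio are
defined as before, with a supremum in place of the maximum. As in \cite{cube},
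the average ratio of $L^d$ is the limit of the average ratio of $L^d_k$ as
$k\to\infty$. See \cite{infinite} for more on infinite graphs.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
A scheme on $L^d$ restricts to a scheme on each box. It therefore suffices to
find a scheme on $L^d$ with $f(v)\le d$ for all $v$, and to show that the
average ratio of $L^d_k$ is at least $d(1-1/k)$.

Let the secret be one uniform bit, and read indices modulo $d$. In round
$i=1,\dots,d$, share the secret on all squares
\[
  \{v,\ v+e_i,\ v+e_{i+1},\ v+e_i+e_{i+1}\},
  \qquad v_i\text{ even},\quad v_{i+1}\text{ odd}.
\]
The squares of one round partition $\mathbb Z^d$, so each vertex receives $d$
bits. The edge $\{w,w+e_i\}$ recovers the secret in round $i$ if $w_i$ is
even, and in round $i-1$ if $w_i$ is odd. As before, independent sets learn
nothing.

For the lower bound, replace each coordinate $j$ of a vertex of $L^d_k$ by $j$
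ones followed by $k-1-j$ zeros. This makes $L^d_k$ a subgraph of $C^{d(k-1)}$.
It has $k^d$ vertices and $d(k-1)k^{d-1}$ edges, so its average ratio is at
least $d(1-1/k)$ by Theorem~\ref{thm:edges}.
\end{proof}

\section{Conclusion}\label{s:conclusion}

The lower bounds for the cube and the lattice both come from charging each
edge to its two ends. The argument needs only that each direction is a
matching, and that the sets $Z_i(v)$ grow from the empty set and satisfy
(\ref{eq:sets}). It therefore applies to some graphs with no recursive
structure as well.

For example, let $G$ be a finite $d$-regular bipartite graph of girth greater
than $d+1$, and call one of its classes even. By K\H{o}nig's theorem its edges
split into $d$ matchings, which we take as the directions. Let $Z_i(v)$
consist of the even vertices $u\ne v$ from which $v$ can be reached by a walk
whose directions are strictly increasing and at most $i$. By the girth
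condition such a walk is a path, and its ends are not adjacent if it has two
or more edges. In the notation of Lemma~\ref{lemma:edge}, it follows that
$a\notin Y$ and, on appending the edge $ab$ to a walk, that $b$ has no
neighbor in $X$. So (\ref{eq:sets}) holds, and every such graph has average
ratio at least $d/2$. For comparison, Csirmaz and Ligeti \cite{girth}
constructed particular $d$-regular graphs of large girth with ratio $(d+1)/2$.

We have not determined the exact ratios of the boxes. It is conjectured in
\cite{cube} that the worst case ratio of $L^d_k$ is $d$ for all $d\ge2$ and
$k\ge4$. A decomposition into stars, in the manner of \cite{stinson}, shows
that this fails when $d>k$. Let the secret consist of $k$ uniform bits
$s_0,\dots,s_{k-1}$. To share $s_t$, orient each edge of direction $i$ towards
the end whose $i$th coordinate is farther from $t$. Give each vertex $u$ a
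fresh uniform bit $r_u$, and give $r_u\oplus s_t$ to its out-neighbors. Every
edge recovers $s_t$, and no independent set sees both $r_u$ and
$r_u\oplus s_t$. A vertex $v$ receives $1+|\{i:v_i\ne t\}|$ bits for $s_t$,
hence $k+d(k-1)$ bits in all. Both ratios of $L^d_k$ thus lie between $d-d/k$
and $d-d/k+1$, and it would be interesting to locate them in this interval.

\end{document}
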